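# What a Two-layer CNN Keeps from the Features It Ignores: A Two-Thirds Law for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning (CL), a feature that is irrelevant now may decide a later task. Li, Wang & Liu (2025) model such features as *random features* in a two-layer convolutional neural network (CNN), and find that one task leaves them essentially at initialization. We ask what many tasks do to them. For $T$ tasks over $K$ features, trained by gradient flow from vanishing initialization, we prove that the number of examples needed per task is
$$\min\{T,\ K^{2/3},\ (\alpha_u/\alpha_v)^3\}$$
up to logarithmic factors. Here $\alpha_u$ and $\alpha_v$ are the strengths of the task-specific and general features. With more examples, every task is learned. With fewer, the network learns its early tasks and then falls to chance accuracy on almost every new one, although it keeps fitting its training data. A network that is reset before each task needs only polylogarithmically many examples.

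## 1. Introduction

A continual learner has to retain old tasks and remain able to learn new ones. Li, Wang & Liu (2025) study retention in a two-layer cubic CNN. In their data model, the feature that decides one task also occurs in the other task, with a random sign. This random feature is what erases the first task.

The same assumption also acts forward in time: the feature of the *second* task is already present while the first is learned. Their Corollary 5.3 says that this exposure is harmless, because the feature's alignment with the weights keeps its initial order. The second task is then learned like the first.

We ask whether the exposure stays harmless along a stream of tasks. It does not. Each finite sample correlates slightly with every irrelevant feature, and the weights accumulate these correlations while the output shows almost no sign of them. Eventually so many irrelevant features are close to activation that they fit a new training set before the relevant feature can grow.

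Our contributions are the following.

- We determine the per-task sample complexity of the stream, with upper and lower bounds that match up to logarithms. Without a general feature it saturates at $K^{2/3}$, although every task depends on a single feature.
- With $n$ examples per task and $n$ below the threshold, the network generalizes for $\widetilde\Theta(n)$ tasks. Later tasks are fitted faster but classified at chance level. Shrinking the weights between tasks, by any factor, changes nothing.
- A general feature prevents the collapse exactly when $\alpha_v/\alpha_u$ exceeds $n^{-1/3}$, up to logarithms. A feature far too weak to matter for two tasks can therefore decide the outcome of a long stream.

## 2. Related Works

**Theoretical Analysis of CL in Nonlinear Networks.** The multi-view data model is due to Allen-Zhu & Li (2023), and we use the version of Li, Wang & Liu (2025). Ding et al. (2026) study replay in a cubic CNN. Schliserman et al. (2026) study convergence in homogeneous networks, and Karpel et al. (2026) study explicitly regularized diagonal networks. Our subject is the test error on the newest task under unregularized training.

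**Loss of Plasticity.** Ash & Adams (2020) and Dohare et al. (2024) show experimentally that earlier training can harm later learning. Shin et al. (2024) prove that warm starts train faster and generalize worse, in an abstract discrete learning process that replaces gradient descent. Wang et al. (2026) construct checkpoints from which training makes no progress. Zhao et al. (2026) prove a failure of warm-started SGD for two ReLU units and two tasks. In our setting the failure arises from Gaussian initialization, and optimization always succeeds. We know of no published matching bounds on the sample complexity of such a stream.

**Small Initialization.** In feature coordinates our CNN resembles a diagonal linear network, whose mirror-flow structure is well known (Woodworth et al., 2020). Its vanishing-initialization limit for regression was described by Berthier (2023) and Pesme & Flammarion (2023), and is related to the inverse scale space method (Burger et al., 2013). Lemma 4.2 adapts their idea to the logistic loss and to warm starts. Lippl & Lindsey (2024), Anguita et al. (2026) and Declèves et al. (2026) analyze how one pretraining stage changes the bias of such networks. Our main work is to follow the state that many stages produce.

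## 3. Preliminaries

**Data.** Let $\mathbf e_0,\dots,\mathbf e_K\in\mathbb R^d$ be orthonormal. There are $T\le K/2$ tasks. Task $\tau$ has its own feature $\pi(\tau)$, where $\pi:[T]\to[K]$ is a uniformly random injection. By symmetry, this is equivalent to taking $\pi(\tau)=\tau$.

**Definition 3.1.** To draw an example of task $\tau$, draw independent uniform signs $y,\epsilon_1,\dots,\epsilon_K$. The label is $y$, and the input has the following patches:

1. the task-specific feature $y\alpha_u\mathbf e_{\pi(\tau)}$;
2. the general feature $y\alpha_v\mathbf e_0$;
3. the random features $\epsilon_j\alpha_\zeta\mathbf e_j$ for $j\in[K]\setminus\{\pi(\tau)\}$.

This is the $K$-feature version of the model of Li, Wang & Liu, without background noise, as in their Section 4. Put $\rho=(\alpha_\zeta/\alpha_u)^3$ and $\nu=(\alpha_v/\alpha_u)^3$. After rescaling weights and time, we may take $\alpha_u=1$.

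**Model.** The network is $F(\mathbf x)=\sum_{c=1}^C\sum_p\langle\mathbf w_c,\mathbf x_p\rangle^3$. It starts from $\mathbf w_c=\sigma_0\mathbf g_c$, with independent $\mathbf g_c\sim\mathcal N(0,\mathbf I_d)$.

**Training Process.** Stage $\tau$ first multiplies all weights by a factor $\gamma_\tau\in(0,1]$, which may depend on $\sigma_0$. Ordinary sequential training has $\gamma_\tau=1$. The stage then draws $n$ fresh examples and runs gradient flow on their mean logistic loss $\mathcal L$, with $\ell(m)=\log(1+e^{-m})$. It stops as soon as $\mathcal L\le\ell_0$.

**Definition 3.2.** Let $\mathrm{err}_\tau=\mathbb P[yF(\mathbf x)\le0]$ be the test error on task $\tau$ at the end of stage $\tau$. Keeping the $\mathbf g_c$ and the data fixed, we say that task $\tau$ is

- *learned* if $\limsup_{\sigma_0\to0}\mathrm{err}_\tau\le2\ell_0$;
- *missed* if $\liminf_{\sigma_0\to0}\mathrm{err}_\tau\ge\frac12-n^{-1/4}$.

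**Condition 3.3.** Write $L=\log K$. We assume the following throughout.

1. $\rho\in(0,1]$ and $\ell_0\in(0,1/4)$ are constants, $\nu\in[0,1]$, and $K$ is large.
2. $12L\le C\le K$ and $n\ge L^{50}$.
3. $\ell_0$ avoids a countable set of ties, specified after Definition 4.1.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\rho$ and $\ell_0$. We write $|\cdot|$ for the Euclidean norm. Powers of $L$ are not optimized.

## 4. Theoretical Insights into the Learning Process

### 4.1. Each Feature Moves Between Two Walls

Let $a_{cj}=\langle\mathbf w_c,\mathbf e_j\rangle$, $g_{cj}=\langle\mathbf g_c,\mathbf e_j\rangle$ and $\beta_j=\sum_ca_{cj}^3$. The training margins in stage $\tau$ form the vector $m=Z\beta$. The columns of $Z$ are $Z_{\pi(\tau)}=\mathbf 1$, $Z_0=\nu\mathbf 1$, and otherwise independent uniform vectors in $\{\pm\rho\}^n$.

With $v_i=-\ell'(m_i)\in(0,1)$, gradient flow moves $a_{cj}$ at rate $\frac3na_{cj}^2Z_j^\top v$. Let $\sigma=\sigma_0\gamma_1\cdots\gamma_\tau$, and let $t$ be the time within the stage multiplied by $3\sigma/n$. Then
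$$a_{cj}=\frac{\sigma g_{cj}}{1-g_{cj}s_j},\qquad s(t)=s(0)+Z^\top\lambda(t),\qquad \dot\lambda=v,\quad\lambda(0)=0.\tag{1}$$
The vector $s$ starts at zero and is passed from stage to stage. Shrinking changes $\sigma$ and leaves $s$ alone.

The coordinate $s_j$ stays between two *walls* $-b_j^-$ and $b_j^+$, where $b_j^\pm=1/\max_c(\pm g_{cj})$. Gaussian tail bounds and $\mathbb P[g_{cj}<1]^{12L}\le K^{-2}$ show that, with probability $1-O(1/K)$,
$$1/L\le b_j^\pm\le1\quad\text{for all }j.\tag{2}$$
We condition on an initialization satisfying (2). As $\sigma\to0$, only features at a wall affect the output, and (1) has the following limit.

**Definition 4.1 (Path of a stage).** For $v\in[0,1]^n$, let $H(v)$ be the mean binary entropy of its coordinates, in nats. For a state $s$, define
$$\mathcal V(s)=\{v\in[0,1]^n:\ Z_j^\top v\le0\text{ if }s_j=b_j^+,\ \ Z_j^\top v\ge0\text{ if }s_j=-b_j^-\}.$$
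Let $v(s)$ be the unique maximizer of $H$ on $\mathcal V(s)$, and let $E(s)=H(v(s))$.

The path starts at $s^0=s_{\tau-1}$, where $s_0=0$. At a breakpoint $s^p$, it stops if $E(s^p)\le\ell_0$. Otherwise it moves with $\dot\lambda=v(s^p)$ and $\dot s=Z^\top\dot\lambda$ until it meets a wall not touched by $s^p$. That point is $s^{p+1}$. We write $s_\tau$ for the endpoint and $t_\tau$ for the duration.

Over all $n$ and $K$, the function $E$ takes countably many values, which depend only on $\rho$. These are the ties excluded in Condition 3.3.

**Lemma 4.2.** *Every path has finitely many pieces. As $\sigma_0\to0$, the state at the end of stage $\tau$ converges to $s_\tau$, and the rescaled duration of the stage converges to $t_\tau$.*

The proof is in Appendix B. The limit does not involve the factors $\gamma_\tau$.

### 4.2. Ignored Features Crowd the Walls

This subsection is heuristic. To learn a task, the network moves its own feature a distance of order one, so $\lambda\approx\mathbf 1/n$. Every other feature then takes a random step of size $n^{-1/2}$. After about $n$ tasks the features have spread over their intervals, and about $K/\sqrt n$ of them lie within one step of a wall.

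If $K/\sqrt n\ll n$, these features are too few to fit $n$ labels, and training continues until the relevant feature arrives. If $K/\sqrt n\gg n$, they fit the labels first. The two cases meet at $n=K^{2/3}$.

A proof has to deal with feedback, since the features near the walls determine the step that all features take. Bounding this dependence over all $K$ features at once reaches only $n\ll\sqrt K$. Following one feature is also insufficient, because a martingale with adaptively chosen variance can concentrate near a point (Gurel-Gurevich et al., 2014). We confine the dependence to a boundary layer whose width adapts to the step, and use the fact that all remaining features share one random clock.

### 4.3. A General Feature Can Stop the Walk

Let $D_\tau=\mathbf 1^\top\lambda(t_\tau)$ be the distance that the task-specific feature travels in stage $\tau$. The general feature travels $\nu D_\tau$, always upward, and imposes no constraint until it reaches its upper wall. From then on $\mathcal V(s)=\{0\}$. This gives the following lemma.

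**Lemma 4.3.** *The paths coincide with those for $\nu=0$ until the general feature has travelled the distance $b_0^+$. After that moment the state is constant.*

While the $D_\tau$ are of order one, this takes about $1/\nu$ tasks. The general feature therefore protects the network if $1/\nu\ll n$.

## 5. Main Results

Let
$$n^\star=\min\{T,\ K^{2/3},\ 1/\nu\}.$$
Theorems 5.1 and 5.2 are proved in Appendix D, and Theorem 5.3 in Appendix E.

**Theorem 5.1 (Early tasks).** *With probability $1-O(1/K)$, every task $\tau\le n/L^5$ is learned.*

In particular, a freshly initialized network learns its task from $L^{50}$ examples.

**Theorem 5.2 (Above the threshold).** *If $n\ge L^{50}n^\star$, then with probability $1-O(1/K)$ all $T$ tasks are learned.*

**Theorem 5.3 (Below the threshold).** *Suppose $n\le n^\star/L^{50}$. Fix $k$ with $nL^{49}\le k\le\min\{T,1/\nu\}$, and put*
$$\eta=\sqrt{\frac nk}+\frac{n^{3/2}L^3}{K}+\frac1{\sqrt n}.$$
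*With probability $1-O(1/K)$:*

1. *all but a fraction $O(L^6\eta^{1/3})=o(1)$ of the first $k$ tasks are missed;*
2. *the stages become short, in that $\frac1k\sum_{\tau\le k}t_\tau\lesssim L\eta\,t_1$.*

*Remark 5.4.* Take $T=K/2$ and $n=K^{3/5}$. Without a general feature, the network learns its first $K^{3/5}/L^5$ tasks and misses almost all the others. It learns every task if $n$ is raised to $K^{0.67}$. It also learns every task if we keep $n$ and add a general feature of strength $\alpha_v=K^{-0.19}\alpha_u$.

*Remark 5.5.* The theorems allow $\gamma_\tau$ so small that every later stage starts with smaller weights than the first. The damage therefore lies in the direction of the weight vector, and controlling its norm cannot repair it.

## 6. Conclusion

A two-layer CNN keeps a record of its chance correlations with the features it ignores. Over two tasks this record is negligible. Over a stream it raises the sample complexity from polylogarithmic to $\widetilde\Theta(\min\{T,K^{2/3},(\alpha_u/\alpha_v)^3\})$.

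The results concern gradient flow stopped at a constant loss, without background noise. The limit $\sigma_0\to0$ is taken with $K$ fixed, and we give no rate for it. The paper contains no experiments.

## A. Useful Lemmas

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $K^{-\omega(1)}$. We intersect polynomially many such events without comment. The letter $c$ also denotes small positive constants.

**Lemma A.1 (Standard facts).**

1. *(Ville's inequality.) Let $M_k$ be a martingale with $M_0=0$ and conditionally sub-Gaussian increments, whose predictable variance proxies sum to $V_k$. For fixed $a>0$, w.o.p. $|M_k|\le aV_k+L^2/a$ for all $k$. In particular, for fixed $V$, w.o.p. $|M_k|\le2L\sqrt V$ whenever $V_k\le V$.*
2. *(VC inequality.) For $N$ i.i.d. points and a class of VC dimension $m$, with probability $1-e^{-t}$ all empirical probabilities are within $O(\sqrt{(m+t)/N})$ of the true ones.*
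3. *(Erdős, 1945.) If at least $N$ coefficients of a Rademacher sum exceed $\iota\ge0$ in absolute value, the sum lies in $[-\iota,\iota]$ with probability $O(N^{-1/2})$.*

**Lemma A.2.** *Let $Y$ be an $n\times m$ matrix of independent uniform $\pm\rho$ entries, with $m\le K$, and fix $a\in\mathbb R^m$. W.o.p.:*

1. *$|Ya|\lesssim\sqrt n|a|$, $\|Y\|\lesssim\sqrt n+\sqrt m$, and $\|Y^\top\mathbf 1\|_\infty\le L\sqrt n$.*
2. *For every $\lambda\in\mathbb R^n$, at least $m/8-O(n)$ columns satisfy $|Y_j^\top\lambda|\ge\rho|\lambda|/2$.*
3. *If $\max\{m,L^2\}\le\kappa^2n$ with $\kappa\le1$, then $\|Y^\top Y-\rho^2nI\|\lesssim\kappa n$ and $|Y^\top\mathbf 1|\lesssim\kappa n$. Moreover, for $\theta\in(0,1]$, any at most $\theta n$ rows form a matrix of squared norm $O((\kappa^2+\theta\log(e/\theta))n)$.*

*Proof.* Parts 1 and 3 follow from Hoeffding's inequality and the usual bounds for sub-Gaussian matrices (Vershynin, 2018, Theorems 4.4.5 and 4.6.1), with a union bound over sets of rows.

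Part 2 is the small-ball argument of Koltchinskii & Mendelson (2015). By Paley–Zygmund, each column qualifies with probability at least $3/16$. The sets $\{z:|z^\top\lambda|\ge t\}$ have VC dimension $O(n)$. Hence the count deviates from its mean by $O(\sqrt{mn})\le m/16+O(n)$, uniformly in $\lambda$. ∎

## B. Update Rule at Vanishing Initialization

**Proof of Lemma 4.2.** Write $v^p=v(s^p)$ and $E_p=E(s^p)$.

*Termination.* If $E_p>\ell_0$, then $v^p\ne0$. The task-specific feature then moves upward, so the piece has finite duration. Also $v^p\notin\mathcal V(s^{p+1})$, so $v^{p+1}\ne v^p$.

Continuing briefly from $s^{p+1}$ with velocity $v^{p+1}$ stays between the walls. Hence a strict convex combination of $v^p$ and $v^{p+1}$ lies in $\mathcal V(s^p)$. Concavity and uniqueness of the maximizer give $E_{p+1}<E_p$. Since there are finitely many wall patterns, the path terminates.

*Convergence.* Continue the gradient flow beyond its stopping time. It exists for all time because the loss is nonnegative. Let
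$$\Phi(s)=\frac{\sigma^3}2\sum_{c,j}\Big(\frac{g_{cj}}{1-g_{cj}s_j}\Big)^2\ge0,$$
so that $\nabla\Phi=\beta$. Convex duality for the logistic loss gives
$$\mathcal L\ge H(v')-\langle v',m\rangle/n\quad\text{for all }v'\in[0,1]^n,\tag{3}$$
with equality at $v'=v$. Therefore
$$\dot\Phi=\langle m,v\rangle=n(H(v)-\mathcal L)\le n.\tag{4}$$

We use induction over stages and breakpoints. The hypothesis is that, at the time $t^p$ of a breakpoint, the state tends to $s^p$ and $\Phi\to0$. This holds at initialization, and shrinking preserves it.

The curves $\lambda(\cdot)$ are uniformly Lipschitz. Pass to any locally uniformly convergent subsequence. Choose $t'>t^p$ such that on $[t^p,t']$ the limit touches only walls touched by $s^p$.

By (1), $\beta_j\to0$ at an interior limit point, $\liminf\beta_j\ge0$ at an upper wall, and $\limsup\beta_j\le0$ at a lower wall. Thus $\limsup\beta_jZ_j^\top v^p\le0$ for every $j$. By (3), $\liminf\mathcal L(t)\ge E_p$ on $[t^p,t']$.

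The limiting average velocity $\bar v$ on this interval belongs to $\mathcal V(s^p)$. Jensen's inequality, (4) and Fatou's lemma give
$$E_p\ge H(\bar v)\ge\limsup\frac1{t'-t^p}\Big(\int_{t^p}^{t'}\mathcal L\,dt+\frac{\Phi(t')}n\Big)\ge E_p.$$
It follows that $\bar v=v^p$ and $\Phi(t')\to0$. Since the loss is nonincreasing, also $\mathcal L(t')\to E_p$. The limit therefore follows the path up to $t^{p+1}$, and $\dot\Phi\le n$ extends $\Phi\to0$ to that time.

At the last breakpoint $E_p<\ell_0$, because ties are excluded. The same argument on a short further interval shows that the stopping time tends to $t_\tau$. Finally, $\dot\Phi\le n$ shows that $\Phi\to0$ at the stopping time, which starts the next stage. ∎

**Lemma B.1 (Test error).** *W.o.p. the following hold for each task $\tau$.*

1. *Let $I$ be a set of at most $n/L$ features, determined before the examples of the task are drawn. If no coordinate of $s_\tau$ outside $I$ is at a wall, the task is learned.*
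2. *If neither coordinate $\pi(\tau)$ nor coordinate $0$ of $s_\tau$ is at its upper wall, the task is missed.*

*Proof.* (1) The features outside $I$ change any margin by at most some $\iota$, where $\iota\to0$ as $\sigma_0\to0$. At most a fraction $\ell_0/\ell(2\iota)$ of the training margins are at most $2\iota$. The VC inequality for affine halfspaces in the coordinates $I$ gives
$$\limsup\mathrm{err}_\tau\le\ell_0/\log2+O(L^{-1/2})\le2\ell_0.$$

(2) Now $\iota=(\beta_{\pi(\tau)}+\nu\beta_0)_+\to0$. Let $S$ be the set of random features with $\rho|\beta_j|>\iota$. The predictor that uses only $S$ has training loss at most $\ell_0+K\iota$, and so eventually has training error below $0.4$. Its test error is at least $1/2$ by symmetry.

The VC inequality and a union bound over $S$ bound this gap by $O(\sqrt{(|S|L+L^2)/n})$. Hence $|S|\gtrsim n/L$. A test margin is at most $\iota$ plus a Rademacher sum with coefficients $\rho\beta_j$. Lemma A.1(3) then gives $\mathrm{err}_\tau\ge\frac12-O(\sqrt{L/n})$. ∎

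## C. Learning Dynamics Away from the Walls

In Appendices C–E, all paths are those for $\nu=0$, and features range over $[K]$. Lemma 4.3 restores the general feature at the end of each proof.

A feature is *unused* at time $\tau$ if it is not among $\pi(1),\dots,\pi(\tau)$. Let $G_\tau\le2$ be the distance from feature $\pi(\tau)$ to its upper wall at the start of stage $\tau$.

On every piece of a path we have $H(v)>\ell_0$, so $\mathbf 1^\top v\gtrsim n$, while $v\in[0,1]^n$. Writing $\lambda_\tau$ for the final value of $\lambda$ and $r_\tau=\rho|\lambda_\tau|$, we obtain
$$nt_\tau\asymp D_\tau\asymp\sqrt n\,r_\tau,\qquad D_\tau\le G_\tau,\qquad\|\lambda_\tau\|_\infty\lesssim1/n.\tag{5}$$
These bounds remain valid if the walls of some random features are ignored. Fix $\bar R=c_0/\sqrt n$, with a constant $c_0\ge2$, so that every such path has duration at most $\bar R/\sqrt n$. Put $h=L\bar R$.

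Consider the scales $R=2^{-i}\bar R$ for $0\le i\le\lceil\log_2K\rceil$. Let $J(R)$ be the set of random features of stage $\tau$ that start within $LR$ of a wall. The *$R$-path* is the path that respects only the walls of $J(R)\cup\{\pi(\tau)\}$. We choose a scale $R_\tau$ in one of two ways.

- *Fixed choice:* $R_\tau=\bar R$.
- *Adaptive choice:* $R_\tau$ is the smallest $R$ whose $R$-path has duration at most $R/\sqrt n$.

Put $J_\tau=J(R_\tau)$, and call the other random features *free*.

**Lemma C.1 (Decoupling).** *For either choice, condition on the past, $\pi(\tau)$, $R_\tau$ and the columns in $J_\tau$. Then the $R_\tau$-path is determined, and the free columns are still independent and uniform.*

*W.o.p. the $R_\tau$-path is the true path, and no free feature touches a wall along it. For the adaptive choice, w.o.p. also $r_\tau\le R_\tau\lesssim r_\tau+1/K$.*

*Proof.* The sets $J(R)$ are nested, so the event $\{R_\tau=R\}$ depends only on the columns in $J(R)$. This proves the first claim.

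For a random feature $j\notin J(R)$, the column $Z_j$ is independent of the $R$-path. Up to time $R/\sqrt n$, its displacement along that path is at most $X=\int_0^{R/\sqrt n}|Z_j^\top v|\,dt$, where $v=0$ after the path stops. Since $|v|\le\sqrt n$, Jensen's inequality gives $\mathbb Ee^{aX}\le2e^{a^2R^2/2}$. So w.o.p. $X<LR$ for all such $j$ and all $R$.

On this event no ignored wall is reached, and each $R$-path agrees with the true path up to time $R/\sqrt n$. If the adaptive $R_\tau$ is not the smallest scale, the true path therefore lasts at least $R_\tau/(2\sqrt n)$. Now use (5). ∎

In conditional calculations, $\lambda_\tau$ and $r_\tau$ refer to the $R_\tau$-path.

We count features near a wall with the heat kernel $u(q,x)=q^{-1/2}e^{-x^2/(2q)}$. It satisfies
$$|\partial_x^iu|\lesssim q^{-(i+1)/2}\ \ (i\le4),\qquad|\partial_qu|\lesssim q^{-3/2},\qquad|\partial_xu|\le|x|q^{-3/2}.$$
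If $q\le L^{-4}$ and $x\ge1/L$, then $u(q,x)=K^{-\omega(1)}$. We call such values negligible.

Fix the following:

- a side, upper or lower, with $x_{\tau,j}$ the distance from $s_{\tau,j}$ to its wall on that side;
- a width $\delta\in[h,L^{-3}]$ and a shift $\theta\in\{0,h\}$;
- sets $A_\tau$, equal either to $[K]$ for all $\tau$ or to the unused features for all $\tau$.

For $k\le T$, choose a multiple $Q$ of $\delta^2$ such that $q_\tau=Q-\sum_{i\le\tau}r_i^2$ has $q_k\in[2\delta^2,3\delta^2)$. Define
$$W=\{1\le\tau\le k:q_{\tau-1}\le L^{-4}\},\qquad\Delta_{\tau,j}=u(q_\tau,x_{\tau,j}+\theta)-u(q_{\tau-1},x_{\tau-1,j}+\theta).$$

**Lemma C.2 (Counting).** *For either choice of scale, w.o.p. for every $k\le T$,*
$$\#\{j\in A_k:x_{k,j}\le\delta\}\lesssim\delta KL^2+L\sqrt K+\delta\Big(\sum_{\tau\in W}\ \sum_{j\in A_\tau\text{ not free}}\Delta_{\tau,j}\Big)_+.$$

*Proof.* Let $U_\tau=\sum_{j\in A_\tau}u(q_\tau,x_{\tau,j}+\theta)$. The count is $O(\delta U_k)$. Since the sets $A_\tau$ decrease, $U_\tau-U_{\tau-1}\le\sum_{j\in A_\tau}\Delta_{\tau,j}$.

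Write $W=(k_0,k]$. If $k_0>0$, then $q_{k_0}\ge L^{-4}/2$. If $k_0=0$, then $x_{0,j}\ge1/L$, and we use $u(q,x)\le1/x$. In both cases $U_{k_0}\lesssim KL^2$.

It remains to bound the free increments. Fix one of the $O(K)$ possible values of $Q$, and consider the stages with $q_{\tau-1}\in[2\delta^2,L^{-4}]$. Since $r_\tau\le\delta$, comparison with an integral gives
$$\sum_\tau r_\tau^2q_\tau^{-a}\lesssim\delta^{2-2a}\qquad\text{for }a\in\{\tfrac32,2,\tfrac52\}.\tag{6}$$

Condition as in Lemma C.1. If $Z_j^\top\lambda_\tau$ were Gaussian with variance $r_\tau^2$, then $\Delta_{\tau,j}$ would have mean zero. Replace the entries of $Z_j$ by Gaussians one at a time. Three moments match, so the true mean is
$$O\Big(q_\tau^{-5/2}\sum_i\lambda_{\tau,i}^4\Big)=O(n^{-2}r_\tau^2q_\tau^{-5/2}).$$
Because $u(q_\tau,\cdot)$ is $O(1/q_\tau)$-Lipschitz, the centered increments are sub-Gaussian with variance proxy $O(r_\tau^2q_\tau^{-2})$. They are conditionally independent over $j$.

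By (6) and Lemma A.1(1), the free increments sum to $O(Kn^{-2}\delta^{-3}+L\sqrt K/\delta)$. Finally, $n^{-2}\delta^{-3}\le1$. ∎

## D. Learning Dynamics with Few Features at the Walls

This appendix uses the fixed choice, so $J_\tau$ is known before the examples are drawn. The first lemma says that a small boundary layer cannot stop the relevant feature, and that the walls push features inward up to a small error.

**Lemma D.1.** *Fix $\kappa\in[L^{-22},L^{-2}]$. W.o.p., every stage with $|J_\tau|\le\kappa^2n$ has the following properties.*

1. *$D_\tau=G_\tau$, and $\lambda_\tau=(G_\tau/n)\mathbf 1+\lambda^\perp$ with $\lambda^\perp\perp\mathbf 1$ and $|\lambda^\perp|\lesssim\kappa r_\tau$.*
2. *Every feature in $J_\tau$ stays within $O(L^{-2})$ of its starting point.*
3. *For $j\in J_\tau$, we have $Z_j^\top\lambda^\perp=-P_j+\xi_j$, where $|\xi|\lesssim\kappa^{3/2}\sqrt L$. Here $P_j\ge0$ if $j$ starts near its upper wall, and $P_j\le0$ if it starts near its lower wall.*

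*Proof.* Let $Y=Z_{J_\tau}$. Consider a breakpoint at which $\pi(\tau)$ is below its upper wall. Let $\mathcal N$ be the cone of vectors $b\in\mathbb R^{J_\tau}$ with $b_j\ge0$ at upper walls, $b_j\le0$ at lower walls, and $b_j=0$ elsewhere.

By Lemma A.2(3), $|Yb|^2\ge\rho^2n|b|^2/2$, and the largest $cn$ entries of $Yb$ contribute at most $\rho^2n|b|^2/4$. So at least $cn$ entries have size at least $\rho|b|/2$. Since $\ell(m)=\log2-m/2+\log\cosh(m/2)$, the loss at margins $Yb$ is at least
$$\log2-O(\kappa|b|)+c\log\cosh(\rho|b|/4).$$
The loss thus has a minimizer $b$ on $\mathcal N$. This minimizer has $|b|\lesssim\kappa$ and loss at least $\log2-O(\kappa^2)>\ell_0$.

Put $m=Yb$ and $v=-\ell'(m)$. The optimality conditions say that $v\in\mathcal V$ and $\langle v,m\rangle=0$. Every $v'\in\mathcal V$ has $\langle v',m\rangle\le0$, so (3) shows that $v$ maximizes $H$, and that $H(v)$ equals the minimal loss. Hence $v$ is the velocity and the path does not stop here. This proves $D_\tau=G_\tau$.

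Write $v=\frac12\mathbf 1-\frac14m+z$, where $|z_i|\le\min\{|m_i|,m_i^2\}$. Since $|m|^2\lesssim\kappa^2n$, only $O(\kappa n)$ entries of $m$ exceed $\sqrt\kappa$ in absolute value. By Lemma A.2(3), their squares sum to $O(\kappa^3nL)$. The other entries have $z_i^2\le\kappa m_i^2$. Therefore $|z|\lesssim\kappa^{3/2}\sqrt{nL}$.

Integrate over the stage, put $\bar b=\int b\,dt$, and project orthogonally to $\mathbf 1$. Using $|Y^\top\mathbf 1|\lesssim\kappa n$, we get
$$\lambda^\perp=-\tfrac14Y\bar b+z',\qquad|\bar b|\lesssim\kappa t_\tau,\qquad|z'|\lesssim t_\tau\kappa^{3/2}\sqrt{nL}.$$
With (5), this gives part 1.

Next, $|v-\frac12\mathbf 1|\lesssim\kappa\sqrt n$ and $\|Y^\top\mathbf 1\|_\infty\le L\sqrt n$. So $\|Y^\top\lambda(t)\|_\infty\lesssim L/\sqrt n+\kappa$ throughout the stage, which gives part 2.

In particular, no feature in $J_\tau$ reaches its opposite wall, so $P=\rho^2n\bar b/4$ has the stated signs. The bound on $\xi$ follows from $\|Y^\top Y-\rho^2nI\|\lesssim\kappa n$, $\|Y\|\lesssim\sqrt n$ and $t_\tau\lesssim1/n$. ∎

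**Proof of Theorem 5.1.** For each $j$, sum $Z_j^\top\lambda_\tau$ over the stages in which $j$ is free. Up to time $n/L^5$, this is a martingale with total variance proxy $O(L^{-5})$. W.o.p. it stays within $O(L^{-3/2})$ of zero.

By induction, every unused feature is always free and stays at least $1/(2L)$ from its walls. Lemma D.1 with $\kappa=L^{-2}$ now gives
$$|J_\tau|<\tau,\qquad D_\tau=G_\tau\ge1/(2L)\qquad\text{for }\tau\le n/L^5.\tag{7}$$

To restore the general feature, let $\tau_0\le\infty$ be the stage in which it reaches its wall, and put $\tau'=\min\{\tau,\tau_0\}$. By Lemmas 4.3 and C.1, every feature at a wall after stage $\tau$ belongs to
$$I_\tau=J_{\tau'}\cup\{\pi(\tau'),0\}.\tag{8}$$
This set is determined before the examples of task $\tau$ are drawn. Lemma B.1(1) completes the proof. ∎

**Lemma D.2.** *Suppose $K^{2/3}L^{50}\le n\le KL^5$. Put $\kappa=L^{-22}$ and $M=\kappa^2n$. W.o.p., at every time $k\le T$:*

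*(i) at most $M$ features are within $h$ of a wall;*

*(ii) at most $K/4$ unused features are within $L^{-3}$ of their upper wall.*

*Proof.* Both statements hold at time $0$. Assume that they hold before time $k$, so that Lemma D.1 applies to all stages up to $k$.

We use Lemma C.2 with $\theta=h$. For (i), take $\delta=h$ and all features. For (ii), take $\delta=L^{-3}$ and the unused features. We treat the upper wall, as the lower wall is symmetric.

*The clock advances regularly.* At least $K/2$ features are unused. So whenever (ii) holds, the next task has $G_\tau>L^{-3}$ with conditional probability at least $1/2$. W.o.p., every run of $\lceil L^2\rceil$ consecutive stages that all start with (ii) contains such a task.

That task has $r_\tau^2\ge\rho^2L^{-6}/n$. Hence $q_{k-i}\gtrsim\delta^2+i/(nL^8)$, and
$$\sum_{\tau\in W}q_\tau^{-3/2}\lesssim nL^8/\delta,\qquad\sum_{\tau\in W}q_\tau^{-1/2}\lesssim nL^6.\tag{9}$$

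*Features in the boundary layer.* For $j\in J_\tau$, put $X_j=(G_\tau/n)Z_j^\top\mathbf 1$, so that $|X_j|\le h$. Put $\bar q=q_{\tau-1}-\rho^2G_\tau^2/n$. Lemma D.1(1) gives $0\le\bar q-q_\tau\lesssim\kappa^2r_\tau^2$. Define
$$y_j=x_{\tau-1,j}+h-X_j,\qquad\bar\Delta_{\tau,j}=u(\bar q,y_j)-u(q_{\tau-1},x_{\tau-1,j}+h).$$
The vector $(G_\tau/n)\mathbf 1$ is known before the examples are drawn, and it is no longer than $\lambda_\tau$ in the stages considered. The estimate for free increments in Lemma C.2 therefore applies to the $\bar\Delta_{\tau,j}$. Their sum is $O(K+L\sqrt K/\delta)$.

If $j$ starts near the lower wall, then $\Delta_{\tau,j}$ and $\bar\Delta_{\tau,j}$ are negligible by Lemma D.1(2). If $j$ starts near the upper wall, then $y_j\in[0,3h]$, and Lemma D.1(3) gives
$$x_{\tau,j}+h\ge(y_j-|\xi_j|)_+.$$
The kernel decreases on $[0,\infty)$, with slope at most $3hq^{-3/2}$ in absolute value on $[0,3h]$. Thus
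$$\Delta_{\tau,j}\le\bar\Delta_{\tau,j}+O\big((\kappa^2r_\tau^2+h|\xi_j|)q_\tau^{-3/2}\big).$$
By Cauchy–Schwarz, (6) and (9), these errors, summed and multiplied by $\delta$, are at most a constant times
$$M\kappa^2+h\sqrt M\,\kappa^{3/2}\sqrt L\cdot nL^8\lesssim M(\kappa^2+\sqrt\kappa L^{10})\lesssim M/L.$$

*Closing the induction.* The feature $\pi(\tau)$ is counted only in (i). By (9), its total contribution there is $O(hnL^6)=O(\sqrt nL^7)$. The count in (i) is therefore
$$O\big(KL^3/\sqrt n+L\sqrt K+\sqrt nL^7+M/L\big)=o(M).$$
The count in (ii) is $O(K/L+L\sqrt K+M/L)=o(K)$. Both statements hold at time $k$. ∎

**Proof of Theorem 5.2.** If $T\le n/L^5$, apply Theorem 5.1. This covers the case $n^\star=T$. Otherwise $n\le KL^5$, and two cases remain.

If $n^\star=1/\nu$, then (7) gives $\tau_0\le\lceil2L/\nu\rceil\le n/L^5$. All the sets (8) then have at most $n/L$ elements. If $n^\star=K^{2/3}$, Lemma D.2 gives the same bound. In both cases Lemma B.1(1) shows that every task is learned. ∎

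## E. Learning Dynamics with Many Features at the Walls

This appendix uses the adaptive choice and the assumptions of Theorem 5.3. The idea is that each step increases a bounded convex potential through all $K$ features, while the walls can take back only a limited amount.

**Lemma E.1.** *W.o.p.,*
$$\sum_{\tau\le k}\Big(Kr_\tau^2+\frac{|J_\tau|r_\tau^2}{LR_\tau}\Big)\lesssim K+\frac{kn^2L^6}K.$$

*Proof.* Let $R_{\min}$ be the smallest scale, and put
$$\psi(x)=(x+R_{\min})\log(x+R_{\min}),\qquad\Psi_j(s)=\psi(b_j^+-s)+\psi(b_j^-+s).$$
Between the walls, $|\Psi_j|\lesssim1$ and $|\Psi_j'|\lesssim L$. At distance $x$ from the nearer wall, $\Psi_j''\ge1/(x+R_{\min})\ge1/2$.

We bound the increase of $\sum_j\Psi_j$ in one stage from below, dropping the index $\tau$. For each random feature, split its increment into the linear term $\Psi_j'(s_j)Z_j^\top\lambda$ and a nonnegative remainder.

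*Remainders.* A feature with $|Z_j^\top\lambda|\ge r/2$ has remainder $\gtrsim r^2$. If it lies in $J$, its remainder is $\gtrsim r^2/(LR)$, since $\Psi_j''\ge1/(3LR)$ along the first $r/2$ of its displacement.

Apply Lemma A.2(2) to all random columns, and also to each of the $O(L)$ candidate sets $J(R)$. Since $K\gg n$ and $r\le R$, the remainders sum to at least
$$c\Big(Kr^2+\frac{|J|r^2}{LR}\Big)-O(nR).$$

*Linear terms in $J$.* The coefficients $\Psi_j'(s_j)$ are known before the examples are drawn. Lemma A.2(1), applied to each candidate set, gives
$$\Big|\lambda^\top\sum_{j\in J}\Psi_j'(s_j)Z_j\Big|\le O\big(rL\sqrt{n|J|}\big)\le\frac c2\,\frac{|J|r^2}{LR}+O(nL^3R).$$

*Free linear terms.* By Lemma C.1, their sum is a martingale increment with variance proxy $O(KL^2r^2)$. Use Lemma A.1(1) with $a$ a small multiple of $L^{-2}$. Over all stages, these terms sum to at least $-\frac c4K\sum r_\tau^2-O(L^4)$.

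*The task-specific feature.* Its increment is $O(LD)=O(L\sqrt nR)$.

Finally, $R\lesssim r+1/K$ implies
$$O(nL^3R)\le\tfrac c4Kr^2+O(n^2L^6/K).$$
Sum over the stages. The total change of $\sum_j\Psi_j$ is $O(K)$, which proves the lemma. ∎

**Proof of Theorem 5.3.** The assumptions give $\eta\lesssim L^{-24}$. By Lemma E.1 and (5),
$$\frac1k\sum_{\tau\le k}D_\tau^2\asymp\frac nk\sum_{\tau\le k}r_\tau^2\lesssim\eta^2.\tag{10}$$
The general feature therefore travels at most $O(\nu k\eta)=o(1/L)$. By Lemma 4.3, it does not affect the first $k$ paths. Part 2 follows from (5), (10) and $D_1\ge1/(2L)$.

For part 1, we must show that short steps rarely suffice to bring the relevant feature to its wall. Lemma E.1, $R_\tau\le\bar R$ and $R_\tau\lesssim r_\tau+1/K$ give
$$\sum_{\tau\le k}|J_\tau|R_\tau^2\lesssim1+L\bar R\,(K+n^2L^6)\lesssim L^4K\eta.\tag{11}$$
Apply Lemma C.2 to the unused features and the upper wall, with $\theta=0$ and $\delta=\eta^{1/3}\in[h,L^{-3}]$. There are two kinds of features in $J_\tau$.

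- A feature that starts near the upper wall has
$$\Delta_{\tau,j}\le u(q_\tau,0)-u(q_{\tau-1},LR_\tau)\lesssim L^2R_\tau^2\delta^{-3}.$$
- A feature that starts near the lower wall has a negligible increment unless it moves by more than $1/(2L)$. By the operator norm bound in Lemma A.2(1), only $O(L^2(n+|J_\tau|)r_\tau^2)$ features do so. Each contributes at most $1/\delta$.

Together with (10) and (11), this shows that at every time up to $k$ the number of unused features within $\delta$ of their upper wall is
$$O\big(\delta KL^2+L\sqrt K+L^6K\eta\delta^{-2}\big)=O(KL^6\eta^{1/3}).$$

The next task-specific feature is uniform among at least $K/2$ unused features. By Lemma A.1(1), the number of tasks $\tau\le k$ with $G_\tau\le\delta$ is therefore $O(kL^6\eta^{1/3}+L\sqrt k)=O(kL^6\eta^{1/3})$. By (10), the number with $D_\tau>\delta$ is $O(k\eta^{4/3})$.

Every other task has $D_\tau<G_\tau$, so its own feature ends below its upper wall. By Lemma B.1(2), that task is missed. ∎
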